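\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\tO}{\widetilde O}
\newcommand{\vt}{\vartheta}
\newcommand{\ve}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vecop}{vec}

\begin{document}

\begin{center}
{\Large\bf Efficient Simultaneous Inference for\\[3pt] Time-Varying Multivariate Causal Processes}\\[8pt]
Claude. Autonomous unpublished manuscript
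\end{center}

\begin{abstract}
Gao, Peng, Wu and Yan used the Gaussian quasi-likelihood to build simultaneous confidence bands for the coefficient curves of time-varying multivariate causal processes. We obtain the same Gumbel limit, with the same critical values, for an estimator that learns the innovation law from the data. Whatever this law is, the covariance of the new estimator is asymptotically no larger than theirs. When the Fisher information is finite, the covariance converges to its inverse, as if the law were known. The result needs four moments instead of six and Lipschitz instead of $C^3$ curves, and it allows longer memory and more bandwidths. For regular densities we prove a matching lower bound: no uniformly valid band is narrower by a constant factor on any time interval. We also find the exact minimax width of bands for Lipschitz curves.
\end{abstract}

\section{Introduction}

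Vector autoregressions and multivariate GARCH models describe the conditional means and covariances of several series. Their coefficients drift over long samples, and the theory of locally stationary processes treats them as curves in rescaled time (Dahlhaus, Richter and Wu, 2019). Whether a coefficient is constant, or increasing, is a question about a whole curve. It calls for a simultaneous confidence band (SCB), and a narrower band settles more such questions.

Gao, Peng, Wu and Yan (2024), henceforth GPWY, study the model
\begin{equation}\label{model}
x_t=\mu(z_{t-1};\theta_t)+H(z_{t-1};\theta_t)\ve_t,\qquad z_{t-1}=(x_{t-1},x_{t-2},\ldots).
\end{equation}
Here $x_t\in\R^m$, the functions $\mu$ and $H$ are known, and the $\ve_t$ are i.i.d.\ with unknown law $F$. We observe $x_1,\ldots,x_T$, and $\theta_t=\theta(\tau_t)\in\R^d$ with $\tau_t=t/T$. For $t\le0$ the process is the stationary solution with parameter $\theta_t=\theta(0)$. Two simple cases are the following.

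\smallskip\noindent\textbf{Example 1} (VAR). $\mu=a_0+\sum_{j\le J}A_jx_{t-j}$, and $H$ is a lower triangular matrix of parameters with positive diagonal.

\smallskip\noindent\textbf{Example 2} (AR--ARCH). $m=1$, $\mu=a_0+\sum_{j\le J}a_jx_{t-j}$ and $H^2=b_0+\sum_{j\le J}b_jx_{t-j}^2$.

\smallskip
The main results of GPWY (Theorems 2.1 and 2.2 of the 2022 preprint, whose conditions we quote) are a normal limit for the local linear Gaussian quasi-maximum-likelihood estimator (QMLE) and a Gumbel limit for its maximal deviation. They extend the bands of Zhou and Wu (2010) and Karmakar, Richter and Wu (2022). Pointwise theory is also given by Kristensen and Lee (2019) and, with infinite memory and four moments, by Bardet, Doukhan and Wintenberger (2022). In these papers the criterion is fixed in advance, so the width of the band is governed by a sandwich covariance.

Estimators that adapt to an unknown error law are classical in parametric models (Bickel, 1982; Drost, Klaassen and Werker, 1997). For curves, the closest work is that of Linton and Xiao (2007), Jin, Su and Xiao (2015) and Chen, Wang and Yao (2015), who obtain pointwise adaptation in regression models with a smooth error density. Truquet (2017) studies efficiency for the constant coefficients of a time-varying regression with Gaussian errors. Exact sup-norm constants under Gaussian noise go back to Korostelev (1993) and Donoho (1994); see Ga\"iffas (2007) for the associated bands. We know of no SCB for \eqref{model} that attains the information bound, and of no lower bound on the width of such bands.

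We make three contributions. (1) We replace the local linear QMLE by a smoothed one-step update of a blockwise QMLE, and prove both limit theorems of GPWY for it under weaker conditions. (2) We show that its covariance is asymptotically at most theirs for every $F$, with no density assumed, and that it converges to the inverse Fisher information when the information is finite. (3) We prove that the resulting width is optimal, including the constant.

\begin{center}
\begin{tabular}{lll}
\hline
&GPWY, Theorem 2.2&This paper\\\hline
Moments&at least $6$&$4$\\
Memory coefficients&$O(j^{-3-s})$, $s>0$&$O(j^{-2})$\\
Curve&$C^3$&Lipschitz\\
Bandwidth $h=T^{-a}$&$1/7<a<\nu$, with $\nu\le1/2$&$0<a<2/3$\\
Covariance&sandwich&inverse Fisher information\\
Lower bound on the width&none&matching constant\\\hline
\end{tabular}
\end{center}

Several of our tools are borrowed. We use a growing set of moment conditions as in Newey (1988), the variational form of the Fisher information from Huber (1964), and self-weighting as in Ling (2007). Smoothing one-step pseudo-observations is familiar from Kennedy et al.\ (2017). The Gaussian coupling follows the blockwise scheme of Berkes and Philipp (1979), and the lower bound uses the random-sign prior of Korostelev (1993).

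Section 2 contains the theory, Section 3 evaluates the gain for some innovation laws, and Section 4 concludes. Appendix A proves the main results from the lemmas of Appendix B.

We write $|\cdot|$ for the Euclidean or spectral norm, $\|\cdot\|_r$ for the $L^r$ norm, and $\preceq$ for the order of positive semidefinite matrices. The constant $M$ may change from line to line. We put $L=\lceil\log T\rceil$, and $\tO$, $\tO_P$ denote $O$, $O_P$ up to a fixed power of $L$. For a sequence $z=(z_1,z_2,\ldots)$ in $\R^m$, let $|z|_*=\sum_jj^{-2}|z_j|$ and $W(z)=1+|z|_*$. The observed past is $z^c_{t-1}=(x_{t-1},\ldots,x_1,0,\ldots)$. For a kernel $K$, let $\wt v_0=\int K^2$ and $\wt c_2=\int u^2K(u)\,du$.

\section{Estimation and Asymptotics}

\subsection{Stationary Approximation}

Let $\Theta\subset\R^d$ be compact and let $\Theta_0$ be a compact subset of its interior. Let $\cC(R)$ be the class of $R$-Lipschitz curves $\theta:[0,1]\to\Theta_0$. Throughout, $\theta\in\cC(R)$ may depend on $T$, so all upper bounds and limits are uniform over $\cC(R)$. For a single curve one may take $\Theta_0=\theta([0,1])$.

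\begin{assumption}\label{A1}
(1) $E\ve_1=0$, $E\ve_1\ve_1^\top=I_m$ and $\|\ve_1\|_4<\infty$.
(2) For $\vt\in\Theta_0$,
\[
|\mu(z;\vt)-\mu(z';\vt)|\le\sum_j\alpha_j(\vt)|z_j-z_j'|,\qquad
|H(z;\vt)-H(z';\vt)|\le\sum_j\beta_j(\vt)|z_j-z_j'|,
\]
where $c_j(\vt)=\alpha_j(\vt)+\|\ve_1\|_4\beta_j(\vt)$ satisfies $c_j(\vt)\le Mj^{-2}$ and $\sum_jc_j(\vt)\le\rho<1$.
\end{assumption}

\begin{assumption}\label{A2}
The functions $\mu$ and $H$ are twice continuously differentiable in $\vt$, and $|H^{-1}|\le M$. If $g$ is $\mu$, $H$ or one of their first two derivatives in $\vt$, then for $\vt,\vt'\in\Theta$,
\[
|g(0;\vt)|\le M,\qquad |g(z;\vt)-g(z';\vt')|\le M|z-z'|_*+MW(z)|\vt-\vt'|.
\]
\end{assumption}

These are the contraction and Lipschitz conditions of GPWY, with fewer moments and slower decay.

\begin{proposition}\label{P1}
Let Assumptions \ref{A1}--\ref{A2} hold. For each $\vt\in\Theta_0$, equation \eqref{model} with constant parameter $\vt$ has a unique stationary causal solution $\wt x_t(\vt)$ in $L^4$. Write $\wt z_t(\vt)=(\wt x_t(\vt),\wt x_{t-1}(\vt),\ldots)$. Then:
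\begin{enumerate}
\item $\|x_t\|_4+\|\wt x_t(\vt)\|_4\le M$ and $\|\wt x_t(\vt)-\wt x_t(\vt')\|_4\le M|\vt-\vt'|$;
\item $\big\|\,|z_{t-1}-\wt z_{t-1}(\theta_t)|_*\big\|_4\le ML/T$;
\item if $z'_{t-1}$ is obtained by replacing $\ve_{t-j}$ with an independent copy, then $\big\|\,|z_{t-1}-z'_{t-1}|_*\big\|_4\le Mj^{-2}$.
\end{enumerate}
\end{proposition}

For a function $g(x,z;\vt)$ we write $E_\vt g=Eg(\wt x_1(\vt),\wt z_0(\vt);\vt)$.

\subsection{Estimation}

Let $e=e(x,z;\vt)=H^{-1}(x-\mu)$ be the residual. Let $G=G(z;\vt)$ be the $m(m+1)\times d$ matrix whose $i$th column is $\vecop(H^{-1}[\partial_i\mu,\partial_iH])$, where $\partial_i=\partial/\partial\vt_i$. For a smooth scalar or vector function $\varphi$ on $\R^m$, put $\cD\varphi(e)=(1,e^\top)\otimes\partial\varphi(e)/\partial e^\top$. The chain rule gives
\begin{equation}\label{chain}
\partial\varphi(e)/\partial\vt^\top=-\cD\varphi(e)\,G.
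\end{equation}
The Gaussian contrast $q=|e|^2/2+\log|\det H|$ has gradient $-G^\top s_0(e)$, where
\[
s_0(e)=(1,e^\top)^\top\otimes e-\vecop[0,I_m].
\]
Put $D_0=E\cD s_0(\ve_1)$ and $V_0=\Var s_0(\ve_1)$. The matrix $D_0$ is symmetric, and $v^\top D_0v=|b|^2+\frac12\mathrm{tr}\{(B+B^\top)^2\}\ge0$ for $v=\vecop[b,B]$. The covariance in the theorems of GPWY is $\Sigma_Q(\theta(\tau))$, where
\[
\Sigma_Q=A^{-1}\Omega A^{-1},\qquad A(\vt)=E_\vt[G^\top D_0G],\qquad\Omega(\vt)=E_\vt[G^\top V_0G].
\]

\begin{assumption}\label{A3}
For each $\vt_0\in\Theta_0$, the matrix $A(\vt_0)$ is nonsingular. If $\vt\in\Theta$ and $(\mu,HH^\top)(\wt z_0(\vt_0);\vt)=(\mu,HH^\top)(\wt z_0(\vt_0);\vt_0)$ almost surely, then $\vt=\vt_0$.
\end{assumption}

We say that $F$ has \emph{finite information} if there is $s\in L^2(F)$ such that
\begin{equation}\label{stein}
E\cD\varphi(\ve_1)=E[\varphi(\ve_1)s(\ve_1)^\top]\quad\text{for all }\varphi\in C_c^\infty(\R^m).
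\end{equation}
If $F$ has a locally Lipschitz density $f$, integration by parts gives
\begin{equation}\label{score}
s(e)=-(1,e^\top)^\top\otimes\nabla f(e)/f(e)-\vecop[0,I_m],
\end{equation}
and $G^\top s(e)$ is the score of the model with $f$ known. Its Fisher information is
\[
\cI(\vt)=E_\vt[G^\top\cJ G],\qquad\cJ=E[s(\ve_1)s(\ve_1)^\top].
\]

The estimator uses the weights $w_0(z)=\exp(-|z|_*)$ and $w(z)=\exp(-|z|_*/L)$, and the vector $\phi$ of the orthonormal Hermite functions on $\R^m$ of total degree at most $L$. Split $\{1,\ldots,T\}$ into $\lceil T^{1/4}\rceil$ consecutive blocks whose lengths differ by at most one. Let $\cB(t)$ be the block that contains $t$.

\begin{itemize}
\item[Step 1] Let $\bar\theta_t$ minimize $\sum_{i\in\cB(t)}w_0(z^c_{i-1})q(x_i,z^c_{i-1};\vt)$ over $\Theta$. Let $\bar e_t,\bar G_t,\bar w_t$ be the values of $e,G,w$ at $(x_t,z^c_{t-1};\bar\theta_t)$.
\item[Step 2] Let $\wh\phi$ and $\wh V$ be the mean and covariance of $\phi(\bar e_t)$, and let $\wh D$ be the mean of $\cD\phi(\bar e_t)$. All three are taken over $t=1,\ldots,T$ with weights proportional to $w_0(z^c_{t-1})$. Put $\wh S=\wh D^\top(\wh V+L^{-1}I)^{-1}$.
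\item[Step 3] Let $\wh\cI_t$ and $\wh\Omega_t$ be the averages over $i\in\cB(t)$ of $\bar w_i\bar G_i^\top\wh S\wh D\bar G_i$ and $\bar w_i^2\bar G_i^\top\wh S\wh V\wh S^\top\bar G_i$. Put
\[
Y_t=\bar\theta_t+\wh\cI_t^{-1}\bar w_t\bar G_t^\top\wh S\{\phi(\bar e_t)-\wh\phi\}+\iota L^{-1}\zeta_t,\qquad
\wh\Sigma_t=\wh\cI_t^{-1}\wh\Omega_t\wh\cI_t^{-1}+\iota L^{-2}I_d.
\]
\item[Step 4] Put $\wh\theta(\tau)=(Th)^{-1}\sum_{t=1}^TK((\tau_t-\tau)/h)\,Y_t$ and $\wh\Sigma(\tau)=\wh\Sigma_{\lceil T\tau\rceil}$.
\end{itemize}

In Step 3 the $\zeta_t$ are i.i.d.\ uniform on $\{-1,1\}^d$ and independent of the data. Their only purpose is to keep the covariance from degenerating when the information is infinite. The choice $\iota=1$ is allowed for every $F$. The choice $\iota=0$, with no randomization, is allowed when $F$ has finite information. All results hold for either allowed choice.

\subsection{Inference}

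\begin{assumption}\label{A4}
The kernel $K$ is Lipschitz on $\R$, vanishes outside $[-1,1]$ and has integral one. For some $\kappa\in(0,1/3)$, $T^{-2/3+\kappa}\le h\le T^{-\kappa}$.
\end{assumption}

Assumptions \ref{A1}--\ref{A4} spell out four conditions that the argument of GPWY also needs: bounds uniform in the parameter, a nonsingular Hessian, identification through $HH^\top$, and $K(\pm1)=0$. Apart from these, they follow from the conditions of their Theorem 2.2.

Let $C$ be a $k\times d$ matrix of rank $k$, and put $\wh\Sigma_C=C\wh\Sigma C^\top$. We centre at the smoothed curve $\theta_h(\tau)=\int K(u)\theta(\tau+hu)\,du$ and set
\[
\mathcal T(\tau)=\sqrt{Th/\wt v_0}\;\wh\Sigma_C^{-1/2}(\tau)\,C\{\wh\theta(\tau)-\theta_h(\tau)\}.
\]

\begin{theorem}\label{T1}
Let Assumptions \ref{A1}--\ref{A4} hold. On an enlarged probability space there is, for each $T$, a standard $k$-dimensional Brownian motion $\mathbb B$ such that $Z(v)=\wt v_0^{-1/2}\int K(u-v)\,d\mathbb B(u)$ satisfies
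\begin{equation}\label{strong}
\sup_{\tau\in[h,1-h]}|\mathcal T(\tau)-Z(\tau/h)|=O_P(T^{-\kappa/100}).
\end{equation}
In particular, $\mathcal T(\tau)\to_DN(0,I_k)$ for each $\tau\in(0,1)$, and for each $u\in\R$,
\begin{equation}\label{gumbel}
\Pr\Big(\sup_{\tau\in[h,1-h]}|\mathcal T(\tau)|-B(1/h)\le\frac u{\sqrt{2\log(1/h)}}\Big)\to\exp(-2e^{-u}),
\end{equation}
where
\[
B(y)=\sqrt{2\log y}+\frac{\log C_K+\frac{k-1}2\log\log y-\log2}{\sqrt{2\log y}},\qquad
C_K=\frac{\{\int(K')^2/(\wt v_0\pi)\}^{1/2}}{\Gamma(k/2)}.
\]
\end{theorem}

Let $q_\alpha$ be the $(1-\alpha)$-quantile of $\sup_{v\in[1,1/h-1]}|Z(v)|$, which can be simulated, or its approximation from \eqref{gumbel}. Then
\begin{equation}\label{band}
C\wh\theta(\tau)+q_\alpha\sqrt{\wt v_0/(Th)}\;\wh\Sigma_C^{1/2}(\tau)\{y\in\R^k:|y|\le1\},\qquad\tau\in[h,1-h],
\end{equation}
is an SCB for $C\theta_h$ with asymptotic level $1-\alpha$.

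If $\theta\in C^3$ and $K$ is symmetric, then $\theta_h=\theta+\frac12h^2\wt c_2\theta^{(2)}+O(h^3)$. Hence \eqref{gumbel} also holds with the centring of GPWY, under their condition $Th^7\log T\to0$, when the information is finite. For arbitrary $F$ it suffices that $Th^7\log^3T\to0$, by Lemma \ref{Linfo}. The kernel may change sign, so one can take $\wt c_2=0$ and obtain a band for $C\theta$ itself.

The constants in \eqref{gumbel} are those of GPWY. For the same kernel, bandwidth and level, the two bands therefore differ in width only through the covariance.

\begin{theorem}\label{T2}
Let Assumptions \ref{A1}--\ref{A3} hold. Uniformly in $\tau\in(0,1]$:
\begin{enumerate}
\item for every $F$, $\wh\Sigma(\tau)\preceq\Sigma_Q(\theta(\tau))+o_P(1)I_d$;
\item if $F$ has finite information, then $\wh\Sigma(\tau)=\cI(\theta(\tau))^{-1}+o_P(1)$.
\end{enumerate}
In the second case the gain is
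\begin{equation}\label{gain}
\Sigma_Q(\vt)-\cI(\vt)^{-1}=E_\vt[\Upsilon\Upsilon^\top],\qquad\Upsilon=A^{-1}G^\top s_0(e)-\cI^{-1}G^\top s(e).
\end{equation}
\end{theorem}

Thus the gain for a contrast is strict unless its efficient influence function coincides with that of the QMLE, which is quadratic in the innovation.

Part 2 covers all coordinates of $\theta$, including intercepts and scales, and needs no symmetry. In a stationary model such parameters cannot in general be estimated adaptively, because they are defined through the normalization of $F$. Here the normalization is learned from the whole sample, with error $\tO_P(T^{-1/2})$. This is negligible next to the width of the band.

\subsection{Optimality}

\begin{assumption}\label{A5}
The law $F$ has a locally Lipschitz density, and the score \eqref{score} satisfies $\|s(\ve_1)\|_r<\infty$ for some $r>2$.
\end{assumption}

Fix $c\in\R^d\setminus\{0\}$ and a nonempty open interval $U$ whose closure lies in $(0,1)$. Put $\sigma^2(\vt)=c^\top\cI(\vt)^{-1}c$. For $C=c^\top$, the band \eqref{band} has half-width
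\[
(1+o_P(1))\,\sigma(\theta(\tau))\sqrt{2\wt v_0\log(1/h)/(Th)}.
\]

\begin{theorem}\label{T3}
Let Assumptions \ref{A1}--\ref{A5} hold, with $Th^3/\log T\to\infty$. Let $\theta^0\in\cC(R')$, $R'<R$, be a fixed curve in the interior of $\Theta_0$, and let $\delta\in(0,1)$. There are finite sets $\mathcal N_T\subset\cC(R)$, shrinking uniformly to $\theta^0$, such that every sequence of estimators $\wh b$ satisfies
\[
\min_{\theta\in\mathcal N_T}{\Pr}_\theta\Big(|\wh b(\tau)-c^\top\theta_h(\tau)|\le(1-\delta)\,\sigma(\theta(\tau))\sqrt{\frac{2\wt v_0\log(1/h)}{Th}}\ \text{ for all }\tau\in U\Big)\to0.
\]
The estimators may depend on $F$ and $\theta^0$.
\end{theorem}

Take $\wh b$ to be the midpoint of a competing band. If that band is narrower than \eqref{band} by a constant factor throughout $U$, its worst-case coverage tends to zero. As $c$ is arbitrary, the same applies to each projection of a multivariate band.

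There is also an exact result for the curve itself, with no smoothing and no bias term. Let $\cC(R,R_0)$ consist of the $\theta\in\cC(R)$ for which $c^\top\theta$ is $R_0$-Lipschitz. Put
\[
r_T(\vt)=\{R_0\,\sigma^2(\vt)\log T/T\}^{1/3}.
\]
For a band and a number $\lambda>0$, let $\mathcal E_\lambda$ be the event that, at every $\tau\in U$, the band contains $c^\top\theta(\tau)$ and has half-width at most $\lambda r_T(\theta(\tau))$.

\begin{corollary}\label{C1}
Let Assumptions \ref{A1}--\ref{A3} and \ref{A5} hold.
\begin{enumerate}
\item For each $\lambda>1$ there is a band, not depending on $F$, with $\inf_{\theta\in\cC(R,R_0)}\Pr_\theta(\mathcal E_\lambda)\to1$.
\item Suppose that some interior point $\vt$ of $\Theta_0$ satisfies $R\ge R_0|\cI(\vt)^{-1}c|/\sigma^2(\vt)$. Then $\inf_{\theta\in\cC(R,R_0)}\Pr_\theta(\mathcal E_\lambda)\to0$ for each $\lambda<1$ and every band, even one that uses $F$.
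\end{enumerate}
\end{corollary}

\subsection{Examples}

\noindent\textbf{Example 1 (continued).} Suppose that the diagonal of $H$ is bounded away from zero on $\Theta$ and that $\sum_j|A_j|<1$ on $\Theta_0$. Given four moments, Assumptions \ref{A1}--\ref{A2} are immediate. Assumption \ref{A3} holds because $1$ and the coordinates of the lags are linearly independent, and a triangular $B$ with $B+B^\top=0$ vanishes.

\smallskip\noindent\textbf{Example 2 (continued).} Suppose that all $b_j$ are bounded away from zero on $\Theta$ and that $\sum_{j\ge1}(|a_j|+\|\ve_1\|_4b_j^{1/2})<1$ on $\Theta_0$. The function $H$ and its derivatives in $\vt$ are smooth and homogeneous of degree one in $(1,z_1,\ldots,z_J)$, which gives Assumption \ref{A2}. Assumption \ref{A3} holds if $F$ has at least three support points, since then no lag or squared lag is determined by earlier lags.

\section{Numerical Comparison}

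The figures below are closed-form limits, not simulation results. Let $m=1$, let $f$ be symmetric, and let $\mu$ and $H$ depend on separate parameters, as in Example 2. Then $\cJ=\mathrm{diag}(J_1,J_2)$, $D_0=\mathrm{diag}(1,2)$ and $V_0=\mathrm{diag}(1,E\ve_1^4-1)$. The squared ratio of our width to the QMLE width tends to $1/J_1$ for mean parameters and to $4/\{(E\ve_1^4-1)J_2\}$ for volatility parameters.

\begin{center}
\begin{tabular}{lcc}
\hline
Innovation law&Mean parameters&Volatility parameters\\\hline
Gaussian&$1$&$1$\\
Laplace&$1/2$&$4/5$\\
Student, $n>4$ degrees of freedom&$\frac{(n-2)(n+3)}{n(n+1)}$&$\frac{(n-4)(n+3)}{n(n-1)}$\\[3pt]
Uniform&$0$&$0$\\\hline
\end{tabular}
\end{center}

For Student innovations with $n\le6$ the theorems of GPWY do not apply, and the comparison is with the sandwich formula. The last row follows from Lemma \ref{Linfo}(3). Indeed, for the uniform law and $v=(b,B)^\top\ne0$,
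\[
E\cD\varphi(\ve_1)v=(2\sqrt3)^{-1}\big[\varphi(e)(b+Be)\big]_{-\sqrt3}^{\sqrt3}-BE\varphi(\ve_1).
\]
Concentrating $\varphi$ near an endpoint where $b+Be\ne0$ makes the supremum in \eqref{Jv} infinite. So even with bounded innovations, the new band can be narrower by an unbounded factor.

\section{Conclusions}

In the model of GPWY, one can build simultaneous bands as narrow as if the innovation law were known, and for regular densities no narrower. The gain comes from changing the estimator, and it relies on the innovation law being the same at all times, as \eqref{model} prescribes. The tuning constants were chosen for the proofs, and we have not studied finite samples. The optimal width under infinite information remains open.

\appendix
\section{Technical Tools and Proofs of the Main Results}

\subsection{Technical Tools}

Under a sum or a maximum, $I$ denotes a set of consecutive integers in $[1,T]$. We put $\cF_t=\sigma(\ve_i,\zeta_i:i\le t)$.

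\smallskip\noindent\textbf{Summation by parts.} For matrices $P_t$, let $\|P\|_{BV}=\max_I|P_t|+\sum|P_{t+1}-P_t|$, the sum being over consecutive points of $I$. Then
\begin{equation}\label{abel}
\Big|\sum_{t\in I}P_ty_t\Big|\le\|P\|_{BV}\max_{I'\subset I}\Big|\sum_{t\in I'}y_t\Big|.
\end{equation}

\noindent\textbf{Tame functions.} Call $a(z;\vt)$ \emph{tame} if, for some fixed $n$, we have $|a|\le MW^n$ and
\[
|a(z;\vt)-a(z';\vt')|\le MW(z)^n(|z-z'|_*+|\vt-\vt'|)\quad\text{whenever }|z-z'|_*\le1.
\]
Here $\vt$ may also stand for a pair of parameter values. Sums and products of tame functions are tame. By Assumption \ref{A2}, so are $\mu$, $H$, $H^{-1}$, $\log|\det H|$, $G$ and $\partial_iG$.

Let $\mathsf w\in\{w_0,w,w^2\}$. Then $\mathsf wW^n=\tO(1)$ for each $n$, and $\log\mathsf w$ is Lipschitz. Hence, for tame $a$, the product $\mathsf wa$ is bounded and globally Lipschitz with constants $\tO(1)$. For $\mathsf w=w_0$ the constants are $O(1)$.

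\smallskip\noindent\textbf{Admissible functions.} Call $g(x,z;\vt)$ \emph{admissible} if each entry is a sum of $\tO(1)$ terms $\mathsf w(z)a(z;\vt)\psi(e(x,z;\vt))$, where $a$ is tame and $\psi$ is one of the following:
\begin{itemize}
\item a constant of size $\tO(1)$;
\item a Schwartz function, each of whose seminorms is $\tO(1)$;
\item a fixed polynomial of degree at most two.
\end{itemize}
We say that $g$ is of \emph{bounded type} if only the first two kinds occur. By Lemma \ref{Lherm}, the entries of $\phi$, $\phi\phi^\top$ and $\cD\phi$ are of the second kind. If the $\partial_ia$ are tame, then \eqref{chain} shows that $\partial_ig$ is admissible of the same type.

Write $g_t(\vt)=g(x_t,z_{t-1};\vt)$ and $g_t^c(\vt)=g(x_t,z^c_{t-1};\vt)$. Put $\varpi_t=1$ for the bounded type and $\varpi_t=1+|\ve_t|^2$ otherwise. Then
\begin{equation}\label{lip}
|g_t(\vt)-g_t(\vt')|\le\tO(1)\varpi_t|\vt-\vt'|,\qquad\sum_{t=1}^T\sup_{\vt\in\Theta}|g^c_t(\vt)-g_t(\vt)|=\tO_P(1).
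\end{equation}
The first constant is $O(1)$ if $g$ does not depend on $T$.

To prove \eqref{lip}, let $e,e'$ be the residuals at $(x,z;\vt)$ and $(x,z';\vt')$. Then $H(e-e')=\mu'-\mu+(H'-H)e'$, so
\[
|e-e'|\le\delta(1+|e'|),\qquad\delta=M|z-z'|_*+MW(z)|\vt-\vt'|.
\]
For Schwartz $\psi$, the cases $\delta\le1/2$ and $\delta>1/2$ give
\[
|\psi(e)-\psi(e')|\le4\delta\sup_y\{|\psi(y)|+(1+|y|)|\nabla\psi(y)|\}.
\]
A polynomial $\psi(e)$ is a quadratic polynomial in $x$ with tame coefficients. After substituting \eqref{model}, it is also a quadratic polynomial in $\ve_t$ with coefficients tame in $(z_{t-1};\theta_t,\vt)$. This proves the first bound in \eqref{lip}, and also
\[
|g_t^c(\vt)-g_t(\vt)|\le\tO(1)(1+|x_t|^2)|z_{t-1}-z^c_{t-1}|_*.
\]
The right side has mean $\tO(1/t)$ by Proposition \ref{P1}(1), which proves the second bound.

\smallskip\noindent\textbf{Population quantities.} Let $\bar\phi=E\phi(\ve_1)$, $V=\Var\phi(\ve_1)$, $D=E\cD\phi(\ve_1)$ and $S=D^\top(V+L^{-1}I)^{-1}$. All are $\tO(1)$. Put
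\begin{gather*}
\cI_L(\vt)=E_\vt[wG^\top SDG],\qquad
\Sigma_L(\vt)=\cI_L^{-1}E_\vt[w^2G^\top SVS^\top G]\,\cI_L^{-1}+\iota L^{-2}I_d,\\
\xi_t=\cI_L(\theta_t)^{-1}w(z_{t-1})G(z_{t-1};\theta_t)^\top S\{\phi(\ve_t)-\bar\phi\}+\iota L^{-1}\zeta_t,\qquad
\eta_t=\{C\Sigma_L(\theta_t)C^\top\}^{-1/2}C\xi_t.
\end{gather*}
By Lemmas \ref{Lsum} and \ref{Linfo}, the matrices $\cI_L$, $\Sigma_L$ and their inverses are bounded and Lipschitz in $\vt$ with constants $\tO(1)$. The $\eta_t$ are martingale differences bounded by a deterministic $\tO(1)$. By Azuma's inequality and a union bound,
\begin{equation}\label{azuma}
\max_{|I|\le n}\Big|\sum_{t\in I}\eta_t\Big|=\tO_P(\sqrt n)\qquad(1\le n\le T).
\end{equation}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Proposition \ref{P1}]
(1) Since $\ve_t$ is independent of the past, the right side of \eqref{model} with constant parameter is a $\rho$-contraction on the $L^4$ functions of $(\ve_t,\ve_{t-1},\ldots)$. This gives existence, uniqueness and the bound on $\wt x_t$. The same estimate gives $\|x_t\|_4\le M+\rho\sup_{i<t}\|x_i\|_4$ and
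\[
\|\wt x_t(\vt)-\wt x_t(\vt')\|_4\le\rho\|\wt x_t(\vt)-\wt x_t(\vt')\|_4+M|\vt-\vt'|.
\]

(2) Let $\Delta=\sup_{t\le T}\|x_t-\wt x_t(\theta_t)\|_4<\infty$. By (1), $\|x_{t-j}-\wt x_{t-j}(\theta_t)\|_4\le\Delta+M\min(1,j/T)$. Since $\sum_jj^{-2}\min(1,j/T)\le ML/T$, we get $\Delta\le\rho\Delta+ML/T$. The claim follows.

(3) Put $t_0=t-j$ and $u_i=\|x_{t_0+i}-x'_{t_0+i}\|_4$. Then $u_0\le M$ and $u_i\le\sum_{l=1}^ic_l(\theta_{t_0+i})u_{i-l}$ for $i\ge1$. Choose $\delta\in(0,1)$ with $\rho(1-\delta)^{-2}<1$, and let $i_0\ge2$. Suppose that $u_l\le u_0i_0^2(l+i_0)^{-2}$ for all $l<i$. Splitting the sum at $l=\delta(i+i_0)$ gives
\[
u_i\le u_0i_0^2(i+i_0)^{-2}\big\{\rho(1-\delta)^{-2}+M\delta^{-2}(i_0-1)^{-1}\big\}.
\]
The bracket is at most one for a large fixed $i_0$. By induction $u_i\le M(i+1)^{-2}$, and so $\sum_{l=1}^jl^{-2}u_{j-l}\le Mj^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
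Put $n=\lceil2Th\rceil+1$ and $K_t=K((\tau_t-\tau)/h)$. All bounds below are uniform in $\tau\in[h,1-h]$. We have $\|K_\cdot\|_{BV}\le M$ and $(Th)^{-1}\sum_tK_t\theta_t=\theta_h(\tau)+O(1/n)$. Lemma \ref{Llin} and \eqref{abel} give
\[
\sqrt{Th}\,\{\wh\theta(\tau)-\theta_h(\tau)\}=(Th)^{-1/2}\sum_tK_t\xi_t+\tO_P(n^{-1/4}+h^{1/2}).
\]
Next, $\wh\Sigma_C^{-1/2}(\tau)C\xi_t=\eta_t+P_t\eta_t$ with $P_t=\wh\Sigma_C^{-1/2}(\tau)\{C\Sigma_L(\theta_t)C^\top\}^{1/2}-I_k$. By Lemma \ref{Lnuis}, $\|P\|_{BV}=\tO_P(T^{-1/4}+h)$ on the window of $\tau$. Hence \eqref{abel} and \eqref{azuma} give
\[
\mathcal T(\tau)=(\wt v_0Th)^{-1/2}\sum_tK_t\eta_t+\tO_P(T^{-1/12}+T^{-\kappa/2}).
\]
With $X(y)=\sum_{1\le t\le y}\eta_t$, integration by parts gives
\[
\sum_tK_t\eta_t=-\int K'(u)\{X(T\tau+Thu)-X(T\tau)\}\,du.
\]
Replace $X$ by the Brownian motion $\mathbb B_0$ of Lemma \ref{Lcoup}, and set $\mathbb B(u)=(Th)^{-1/2}\mathbb B_0(Thu)$. This proves \eqref{strong} and the normal limit.

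For \eqref{gumbel} it now suffices to treat $\sup_{[1,1/h-1]}|Z|$. The coordinates of $Z$ are independent stationary Gaussian processes with unit variance. Their correlation satisfies
\[
1-\varrho(v)=(2\wt v_0)^{-1}\int\{K(u+v)-K(u)\}^2du.
\]
This is positive for $v\ne0$, and equals $\lambda v^2/2+o(v^2)$ near zero, with $\lambda=\int(K')^2/\wt v_0$. Let $\Psi$ be as in Lemma \ref{Lpit}. At $y=B(1/h)+u/\sqrt{2\log(1/h)}$, a direct calculation gives $\Psi(y)/h\to2e^{-u}$.

Cut $[1,1/h-1]$ into intervals of length $a$ separated by gaps of length $2$. The suprema over the intervals are independent, and the gaps are handled by a union bound. So all limit points of $\Pr(\sup|Z|\le y)$ lie within $4e^{-u}/(a+2)$ of $\exp\{-2e^{-u}a/(a+2)\}$. Let $a\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Parts 1 and 2 follow from Lemmas \ref{Linfo} and \ref{Lnuis}. As shown in the proof of Lemma \ref{Linfo}, identity \eqref{stein} extends to quadratic $\varphi$. Hence $E[s_0s^\top]=D_0$ and $E_\vt[A^{-1}G^\top s_0s^\top G]=I_d$. Expanding $E_\vt[\Upsilon\Upsilon^\top]$ gives \eqref{gain}.
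\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Apply Lemma \ref{Llow} with $\gamma=1-\delta/2$, and let $\mathcal N_T=\{\theta^\omega:\omega\in\{-1,1\}^N\}$. Since $a_T/h\to0$, all the curves $\theta^\omega$ lie in $\cC(R)$ for large $T$ and converge uniformly to $\theta^0$. Moreover,
\[
c^\top\theta_h^\omega(u_j)-c^\top\theta_h^0(u_j)=\omega_j\gamma\,\sigma(\theta^0(u_j))\sqrt{2\wt v_0\log(1/h)/(Th)}.
\]
The function $\sigma$ is continuous and positive. So for large $T$, on the event in the theorem, the sign of $\wh b(u_j)-c^\top\theta^0_h(u_j)$ equals $\omega_j$ for every $j$. By the lemma, the average probability of this over $\mathcal N_T$ tends to zero.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
Take $K(u)=(1-|u|)_+$, so that $\wt v_0=2/3$ and $|c^\top(\theta_h-\theta)|\le R_0h/3$.

(1) Put $\wh\sigma^2(\tau)=c^\top\wh\Sigma(\tau)c$. For $h$ a fixed multiple of $(\log T/T)^{1/3}$, Theorem \ref{T1} gives, uniformly on $U$,
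\[
|c^\top\{\wh\theta(\tau)-\theta(\tau)\}|\le R_0h/3+(2/3+o_P(1))\,\wh\sigma(\tau)\sqrt{\log T/(Th)}.
\]
Choose $\lambda_1>1$ with $\lambda_1^2<\lambda$. Let $\wh h(\tau)$ be the smallest number $\lambda_1^i(\log T/T)^{1/3}$, $i\in\mathbb Z$, that is at least $\{\wh\sigma^2(\tau)\log T/(R_0^2T)\}^{1/3}$. By Theorem \ref{T2}, with probability tending to one, $i$ stays in a fixed finite set. The display therefore holds with $h=\wh h(\tau)$, and its right side is at most $(1+o_P(1))R_0\wh h(\tau)$. The band with centre $c^\top\wh\theta(\tau)$, computed at $\wh h(\tau)$, and half-width $\lambda_1R_0\wh h(\tau)$ has the required properties.

(2) Apply Lemma \ref{Llow} with $\theta^0\equiv\vt$, $h=r_T(\vt)/R_0$ and $\gamma\in(\lambda,1)$. Then $a_T\sigma(\vt)\sim\gamma R_0h$. The Lipschitz constants of $c^\top\theta^\omega$ and $\theta^\omega$ are therefore at most $(\gamma+o(1))R_0$ and $(\gamma+o(1))R$, so $\theta^\omega\in\cC(R,R_0)$ for large $T$. Also $c^\top\theta^\omega(u_j)-c^\top\vt\sim\omega_j\gamma\,r_T(\vt)$. On $\mathcal E_\lambda$ the midpoint of the band thus reveals every $\omega_j$.
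\end{proof}

\section{Auxiliary Results}

\subsection{Preliminary Lemmas}

Assumptions \ref{A1}--\ref{A3} are in force throughout.

\begin{lemma}\label{Lsum}
Let $a(z;\vt)$ be bounded by $\Lambda$ and $\Lambda$-Lipschitz. Let $r\in\{2,4\}$ and $\|\psi(\ve_1)\|_r\le1$. Put $X_t=a(z_{t-1};\theta_t)\psi(\ve_t)-E_{\theta_t}[a]\,E\psi(\ve_1)$. Then $\vt\mapsto E_\vt a$ is $M\Lambda$-Lipschitz on $\Theta_0$, and for every $I$,
\[
\Big\|\max_{I'\subset I}\Big|\sum_{t\in I'}X_t\Big|\Big\|_r\le M\Lambda|I|^{1/2}.
\]
Consequently, for admissible $g$ and $1\le n\le T$,
\begin{equation}\label{lln}
\max_{|I|\le n}\Big|\sum_{t\in I}\{g_t(\theta_t)-E_{\theta_t}g\}\Big|=
\begin{cases}\tO_P(T^{1/2})&\text{in general},\\ \tO_P((Tn)^{1/4})&\text{for the bounded type}.\end{cases}
\end{equation}
\end{lemma}

For $v\in\R^{m(m+1)}$, define the possibly infinite quantity
\begin{equation}\label{Jv}
\mathsf J(v)=\sup_{\varphi\text{ Schwartz}}\{2E\cD\varphi(\ve_1)v-\Var\varphi(\ve_1)\}.
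\end{equation}

\begin{lemma}\label{Linfo}
The following hold uniformly on $\Theta_0$ as $L\to\infty$.
\begin{enumerate}
\item Eventually $\cI_L\succeq M^{-1}I_d$, and $\iota L^{-2}I_d\preceq\Sigma_L\preceq\Sigma_Q+o(1)I_d$.
\item If $F$ has finite information, then $\cI$ is continuous and positive definite, $\Sigma_L\succeq\cI^{-1}$, and $\Sigma_L\to\cI^{-1}$.
\item If $\mathsf J(v)=\infty$ for all $v\ne0$, then $\Sigma_L\to0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{Lpilot}
\begin{enumerate}
\item We have $\max_t|\bar\theta_t-\theta_t|=\tO_P(T^{-1/4})$.
\item For admissible $g$, the average of $g_i^c(\bar\theta_i)$ over $i\in\cB(t)$ is $E_{\theta_t}g+\tO_P(T^{-1/4})$, uniformly in $t$.
\item Let $g$ and its first derivatives in $\vt$ be admissible. Put $\dot g(\vt)=E_\vt[\partial g/\partial\vt^\top]$ and
\[
\Delta_t(g)=g^c_t(\bar\theta_t)-g_t(\theta_t)-\dot g(\theta_t)(\bar\theta_t-\theta_t).
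\]
Uniformly over $I$ contained in a block, $\sum_I\Delta_t(g)=\tO_P(T^{1/4})$. For the bounded type and $|I|\le n$, the bound is $\tO_P(n^{1/4}+nT^{-1/2})$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{Lnuis}
We have $\wh\phi-\bar\phi=\tO_P(T^{-1/2})$. The differences $\wh S-S$, $\wh\cI_t-\cI_L(\theta_t)$ and $\wh\Sigma_t-\Sigma_L(\theta_t)$ are $\tO_P(T^{-1/4})$, uniformly in $t$.
\end{lemma}

\begin{lemma}\label{Llin}
For $1\le n\le T$, we have $\max_{|I|\le n}|\sum_{t\in I}(Y_t-\theta_t-\xi_t)|=\tO_P(n^{1/4}+nT^{-1/2})$.
\end{lemma}

\begin{lemma}\label{Lcoup}
Let $T^{1/3+\kappa}\le n\le T$ and $X(y)=\sum_{1\le t\le y}\eta_t$. On an enlarged space there is a standard Brownian motion $\mathbb B_0$ in $\R^k$ such that
\[
\sup_{y,y'\in[0,T],\ |y-y'|\le n}|X(y)-X(y')-\mathbb B_0(y)+\mathbb B_0(y')|=O_P(\sqrt n\,T^{-\kappa/100}).
\]
\end{lemma}

\begin{lemma}\label{Llow}
Let Assumptions \ref{A4}--\ref{A5} hold, and let $\gamma\in(0,1)$. Take $N\asymp1/h$ points $u_1<\cdots<u_N$ in $U$, spaced $2h$ apart. For $\theta^0\in\cC(R)$ and $\omega\in\{-1,0,1\}^N$, put
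\[
\theta^\omega(\tau)=\theta^0(\tau)+a_T\sum_j\omega_jv_jK\Big(\frac{\tau-u_j}h\Big),\qquad
a_T=\gamma\sqrt{\frac{2\log(1/h)}{\wt v_0Th}},\qquad v_j=\frac{\cI(\theta^0(u_j))^{-1}c}{\sigma(\theta^0(u_j))}.
\]
Suppose that all these curves lie in $\cC(R)$. If $\omega$ is uniform on $\{-1,1\}^N$ and the data are generated from $\theta^\omega$, then $\sup_{\wh\omega}\Pr(\wh\omega=\omega)\to0$, where the supremum is over all estimators.
\end{lemma}

\subsection{Secondary Lemmas}

The next three results are known.

\begin{lemma}[Simon, 1971]\label{Lherm}
Each Schwartz seminorm of a Hermite function on $\R^m$ is bounded by a polynomial in its degree. The Hermite expansion of a Schwartz function converges to it in every Schwartz seminorm.
\end{lemma}

\begin{lemma}[Piterbarg, 1996; restated in Hashorva and Ji, 2013, Section 2]\label{Lpit}
Let $Z$ have $k$ independent, continuous, centred stationary Gaussian coordinates with covariance $\varrho$. Suppose that $\varrho(v)=1-\lambda v^2/2+o(v^2)$ near zero, with $\lambda>0$, and that $\varrho(v)<1$ for $v\ne0$. For fixed $a>0$, as $y\to\infty$,
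\[
\Pr\Big(\sup_{[0,a]}|Z|>y\Big)\sim a\Psi(y),\qquad\Psi(y)=\sqrt{\frac\lambda{2\pi}}\;\frac{2^{1-k/2}}{\Gamma(k/2)}\,y^{k-1}e^{-y^2/2}.
\]
\end{lemma}

\begin{lemma}[Villani, 2009, Theorem 5.10 and Corollary 5.22]\label{Lot}
Let $(P_y)$ be a measurable family of laws on $\R^k$ and let $Q$ be a further law, all with finite first moments. There is a measurable family of couplings $(X,X')$ of $P_y$ and $Q$ for which $E|X-X'|$ equals the supremum of $\int\varphi\,d(P_y-Q)$ over $1$-Lipschitz $\varphi$.
\end{lemma}

\subsection{Proofs of Preliminary Lemmas}

\begin{proof}[Proof of Lemma \ref{Lsum}]
The Lipschitz property follows from Proposition \ref{P1}(1). By Proposition \ref{P1}(2), $|EX_t|\le M\Lambda L/T$, so the means contribute at most $M\Lambda|I|^{1/2}$.

Let $\mathcal P_i=E(\cdot|\cF_i)-E(\cdot|\cF_{i-1})$. As in Wu (2005), $\|\mathcal P_{t-j}X_t\|_r$ is at most the $L^r$ change in $X_t$ when $\ve_{t-j}$ is resampled. By Proposition \ref{P1}(3) and the independence of $\ve_t$ and $z_{t-1}$, this is at most $M\Lambda(j+1)^{-2}$. Apply the inequalities of Doob and Burkholder to $\sum_t\mathcal P_{t-j}X_t$, and sum over $j\ge0$. This proves the moment bound.

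For \eqref{lln}, note that $e(x_t,z_{t-1};\theta_t)=\ve_t$, and cover $[1,T]$ by $O(T/n)$ intervals of length $n$. The maximum is then $\tO_P((T/n)^{1/r}n^{1/2})$, with $r=2$ in general and $r=4$ for the bounded type.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Linfo}]
Maximizing over the coefficients of $\varphi=a^\top\phi$ gives
\[
v^\top SDv=\max_{\varphi\in\mathrm{span}\,\phi}\Big\{2E\cD\varphi(\ve_1)v-\Var\varphi(\ve_1)-L^{-1}\int\varphi^2\Big\}.
\]
This increases with $L$, and its limit is $\mathsf J(v)$ by Lemma \ref{Lherm}. Since $w\uparrow1$,
\begin{equation}\label{mono}
u^\top\cI_L(\vt)u\uparrow E_\vt\mathsf J(Gu).
\end{equation}
Each $\cI_L$ is continuous in $\vt$. So are $A$, $\Omega$ and, when defined, $\cI$, by Proposition \ref{P1}(1) and the bound $|G|\le MW$. Since $SVS^\top\preceq SD$ and $w^2\le w$, whenever $\cI_L$ is invertible we have
\begin{equation}\label{sand}
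\Sigma_L\preceq\cI_L^{-1}+\iota L^{-2}I_d.
\end{equation}

Let $\chi\in C_c^\infty$ equal one near zero, and put $\chi_n=\chi(\cdot/n)$. Then $\cD\chi_n\to0$ boundedly. If $\varphi$ is a Schwartz function or a polynomial of degree at most two, it follows that $\chi_n\varphi\to\varphi$ in $L^2(F)$ and $\cD(\chi_n\varphi)\to\cD\varphi$ in $L^1(F)$. So quadratic polynomials may be included in \eqref{Jv}. Likewise \eqref{stein}, when it holds, extends to all such $\varphi$. In particular $Es(\ve_1)=0$.

(1) Taking $\varphi=(Gu')^\top s_0$ in \eqref{Jv}, for each value of $G$, gives
\begin{equation}\label{var}
E_\vt\mathsf J(Gu)\ge2u'^\top Au-u'^\top\Omega u'\quad\text{for all }u,u'\in\R^d.
\end{equation}
For $u\ne0$ and $u'$ a small positive multiple of $u$, the right side is positive. Hence the open sets $\{(\vt,u):u^\top\cI_L(\vt)u>0\}$ increase with $L$ and cover the compact set $\Theta_0\times\{|u|=1\}$. Thus $\cI_L\succeq M^{-1}I_d$ eventually.

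For $|y|=1$ we then have $y^\top\cI_L^{-1}y=\max_{|u|\le M}(2y^\top u-u^\top\cI_Lu)$. By \eqref{mono} and \eqref{var} with $u'=A^{-1}y$, the continuous functions
\[
(\vt,y,u)\mapsto\{2y^\top u-u^\top\cI_L(\vt)u-y^\top\Sigma_Q(\vt)y\}_+
\]
decrease to zero. By Dini's theorem they do so uniformly on the compact set in question. Combine this with \eqref{sand}.

(2) Schwartz functions are dense in $L^2(F)$, so \eqref{stein} gives $\mathsf J(v)=v^\top\cJ v$. By \eqref{mono} and Dini's theorem, $\cI_L\uparrow\cI$ uniformly. Moreover $D=E[(\phi-\bar\phi)s^\top]$, so the covariance of $\cI_L^{-1}wG^\top S(\phi-\bar\phi)$ with $G^\top s$ is $I_d$. The matrix Cauchy--Schwarz inequality gives $\Sigma_L\succeq\cI^{-1}$. Together with \eqref{sand}, this proves the convergence.

(3) Since $A$ is nonsingular, $Gu\ne0$ with positive probability when $u\ne0$. The limit in \eqref{mono} is therefore infinite. The covering argument in (1) shows that the smallest eigenvalue of $\cI_L$ diverges uniformly. Now use \eqref{sand}.
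\end{proof}

\begin{proof}[Proof of Lemma \ref{Lpilot}]
Let $\vt_\cB$ be the value of $\theta_t$ at the first point of the block $\cB$, so that $|\theta_t-\vt_\cB|\le MT^{-1/4}$ on $\cB$. Blocks have length of order $T^{3/4}$. By Lemma \ref{Lsum}, the block averages of $1+|\ve_t|^2$ are uniformly $O_P(1)$. With \eqref{lip} and \eqref{lln}, this shows that for admissible $g$, uniformly in $\cB$,
\begin{equation}\label{ave}
|\cB|^{-1}\sum_{t\in\cB}g^c_t(\vt_\cB)=E_{\vt_\cB}g+\tO_P(T^{-1/4}).
\end{equation}

(1) Put $Q(\vt_0,\vt)=E[w_0(\wt z_0(\vt_0))\,q(\wt x_1(\vt_0),\wt z_0(\vt_0);\vt)]$, a continuous function on $\Theta_0\times\Theta$. The difference $Q(\vt_0,\vt)-Q(\vt_0,\vt_0)$ is the expectation of $w_0$ times the Kullback--Leibler divergence between the normal laws $N(\mu,HH^\top)$ at $\vt_0$ and at $\vt$. By Assumption \ref{A3} it is positive for $\vt\ne\vt_0$.

For fixed $\vt$, the variable $(w_0q)_t(\vt)$ is a quadratic polynomial in $\ve_t$. Its coefficients are bounded Lipschitz functions of $(z_{t-1},\theta_t)$. By Lemma \ref{Lsum} and \eqref{lip}, the block average of the objective is $Q(\vt_\cB,\vt)+\tO_P(T^{-1/4})$, uniformly in $\cB$. A finite net and \eqref{lip} make the convergence uniform in $\vt$. By compactness, $\max_t|\bar\theta_t-\theta_t|\to_P0$. So the first-order conditions hold in all blocks with probability tending to one.

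Let $g^0=\partial(w_0q)/\partial\vt=-w_0G^\top s_0(e)$. It satisfies $E_\vt g^0=0$ and $\dot g^0(\vt)=E_\vt[w_0G^\top D_0G]$. The latter matrix is continuous in $\vt$, and it is positive definite because $w_0>0$, $D_0\succeq0$ and $A$ is nonsingular. By \eqref{ave}, the block average of $g^0$ at $\vt_\cB$ is $\tO_P(T^{-1/4})$. By \eqref{ave} and \eqref{lip}, the block average of its derivative is $\dot g^0(\vt_\cB)+o_P(1)$ on the segment from $\vt_\cB$ to the minimizer. Expanding the first-order condition gives the rate.

(2) Combine part (1), \eqref{lip} and \eqref{ave}.

(3) By \eqref{lip}, replacing $g_t^c$ with $g_t$ costs $\tO_P(1)$ in total. Taylor's formula and \eqref{lip} then leave
\[
\sum_{t\in I}\{\partial g_t(\theta_t)/\partial\vt^\top-\dot g(\theta_t)\}(\bar\theta_t-\theta_t)+\tO_P(T^{-1/2})\sum_{t\in I}\varpi_t.
\]
The pilot is constant on a block, so there $\|\bar\theta-\theta\|_{BV}=\tO_P(T^{-1/4})$. By \eqref{abel} and \eqref{lln}, the first sum is $\tO_P(T^{1/4})$ in general and $\tO_P(n^{1/4})$ for the bounded type. The second term is $\tO_P(T^{1/4})$ and $\tO_P(nT^{-1/2})$, respectively.
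\end{proof}

\begin{proof}[Proof of Lemma \ref{Lnuis}]
By Lemma \ref{Lpilot}(2), $T^{-1}\sum_tw_0(z^c_{t-1})$ is bounded away from zero with probability tending to one. Apply the same lemma to $w_0(\phi-\bar\phi)$, $w_0(\phi\phi^\top-E\phi\phi^\top)$ and $w_0(\cD\phi-D)$, which have mean zero under each $E_\vt$. This shows that $\wh\phi$, $\wh V$ and $\wh D$ have errors $\tO_P(T^{-1/4})$. The inverses in $\wh S$ and $S$ have norm at most $L$, so the same rate holds for $\wh S$. Applying Lemma \ref{Lpilot}(2) to $wG\otimes G$ and $w^2G\otimes G$, and using Lemma \ref{Linfo}(1), gives the claims for $\wh\cI_t$ and $\wh\Sigma_t$.

For the faster rate of $\wh\phi$, let $g=w_0(\phi(e)-\bar\phi)$. For $t\in\cB$ define the deterministic matrix $P_t=\dot g(\vt_\cB)\dot g^0(\vt_\cB)^{-1}=\tO(1)$. The first-order conditions say that $(g^0)^c_t(\bar\theta_t)$ sums to zero over each block. Hence, with probability tending to one,
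\begin{align*}
\sum_{t=1}^Tg_t^c(\bar\theta_t)&=\sum_t\{g_t(\theta_t)-P_tg^0_t(\theta_t)\}
+\sum_t\{\dot g(\theta_t)-P_t\dot g^0(\theta_t)\}(\bar\theta_t-\theta_t)\\
&\quad+\sum_t\{\Delta_t(g)-P_t\Delta_t(g^0)\}.
\end{align*}
The first sum is a martingale with variance $\tO(T)$. In the second sum, both factors are uniformly $\tO_P(T^{-1/4})$. The third sum is $\tO_P(T^{1/4})$ on each of the $\lceil T^{1/4}\rceil$ blocks. The total is $\tO_P(T^{1/2})$, as required.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Llin}]
Put $\rho_n=n^{1/4}+nT^{-1/2}$. First let $I$ lie in a block, with $|I|\le n$. The function $g=w\,\vecop(G)\otimes(\phi(e)-\bar\phi)$ is of bounded type, and $E_\vt g=0$. By \eqref{lip}, \eqref{lln} and Lemma \ref{Lpilot}(1),
\begin{equation}\label{part}
\sum_{t\in I}g^c_t(\bar\theta_t)=\tO_P\big((Tn)^{1/4}+nT^{-1/4}\big)=\tO_P(T^{1/4}\rho_n).
\end{equation}
Let $\Pi(\vt)$ be the linear map that sends $\vecop(G)\otimes y$ to $\cI_L(\vt)^{-1}G^\top Sy$. Define $\wh\Pi_t$ in the same way from $\wh\cI_t$ and $\wh S$. By \eqref{chain} and the independence of $\ve_1$ from the past, $\Pi(\vt)\dot g(\vt)=-I_d$.

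By Lemma \ref{Lnuis}, uniformly in $t$,
\[
Y_t=\bar\theta_t+\wh\Pi_tg^c_t(\bar\theta_t)+\iota L^{-1}\zeta_t+\tO_P(T^{-1/2}).
\]
Inserting the definition of $\Delta_t(g)$, we see that the pilot error cancels:
\[
Y_t-\theta_t-\xi_t=\{\wh\Pi_t-\Pi(\theta_t)\}g_t^c(\bar\theta_t)+\Pi(\theta_t)\Delta_t(g)+\tO_P(T^{-1/2}).
\]
On a block $\wh\Pi_t$ is constant, so $\|\wh\Pi-\Pi(\theta)\|_{BV}=\tO_P(T^{-1/4})$, while $\|\Pi(\theta)\|_{BV}=\tO(1)$. By \eqref{abel}, \eqref{part} and Lemma \ref{Lpilot}(3), the sum over $I$ is $\tO_P(\rho_n)$, uniformly.

If $n\le T^{3/4}$, a general $I$ meets $O(1)$ blocks. Otherwise it meets $O(nT^{-3/4})$ blocks, each contributing $\tO_P(T^{1/4})$. In both cases the total is $\tO_P(\rho_n)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lcoup}]
Put $\delta=\kappa/5$, $b'=\lfloor nT^{-2\delta}\rfloor$ and $b=b'\lfloor T^\delta\rfloor$. Cut the time axis into segments of length $b$, and each segment into pieces of length $b'$. For each complete segment $j$, let $X_j=b^{-1/2}\sum\eta_t$, the sum being over that segment. By Azuma's inequality, every fixed moment of $X_j$ given $\cF_{(j-1)b}$ is $\tO(1)$.

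\emph{Conditional variances.} The matrix $\Gamma_t=E(\eta_t\eta_t^\top|\cF_{t-1})$ is a bounded Lipschitz function of $(z_{t-1},\theta_t)$, with constants $\tO(1)$ and stationary mean $I_k$. Put
\[
\pi_j=b^{-1}\sum_{\text{pieces }I\text{ of segment }j}E\Big(\Big|\sum_{t\in I}(\Gamma_t-I_k)\Big|\ \Big|\ \cF_{(j-1)b}\Big).
\]
Lemma \ref{Lsum} and Jensen's inequality give $\|\pi_j\|_4=\tO(b'^{-1/2})$. Therefore
\[
\max_j\pi_j=\tO_P\big((T/b)^{1/4}b'^{-1/2}\big)=\tO_P(T^{1/4+5\delta/4}n^{-3/4})=\tO_P(T^{-\kappa/2}).
\]
So, with probability tending to one, all the events $\mathcal A_j=\{\pi_j\le T^{-\delta/2}\}\in\cF_{(j-1)b}$ occur.

\emph{One segment.} Condition on $\cF_{(j-1)b}$, and let $\varphi$ have second and third derivatives bounded by one. Use Lindeberg's method: replace the contributions of the pieces to $X_j$, from last to first, by independent $N(0,(b'/b)I_k)$ vectors. The first-order terms vanish. The second-order terms total at most $M\pi_j$. The third-order terms total $(b/b')\tO((b'/b)^{3/2})=\tO(T^{-\delta/2})$. On $\mathcal A_j$, the conditional mean of $\varphi(X_j)$ is thus within $\tO(T^{-\delta/2})$ of its standard normal value.

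Smoothing a $1$-Lipschitz function at scale $T^{-\delta/6}$ changes it by $O(T^{-\delta/6})$, and makes its second and third derivatives $O(T^{\delta/3})$. So for $1$-Lipschitz functions the difference on $\mathcal A_j$ is $\tO(T^{-\delta/6})$.

\emph{Coupling.} Take independent uniform variables, one for each segment. Use the $j$th of them and Lemma \ref{Lot} to construct $Z_j$, optimally coupled with $X_j$ given $\cF_{(j-1)b}$ and conditionally $N(0,I_k)$. Let $\mathcal G_j$ be generated by $\cF_{jb}$ and the first $j$ uniform variables. Then $Z_j$ is $\mathcal G_j$-measurable and independent of $\mathcal G_{j-1}$. Thus the $Z_j$ are i.i.d., and $d_j=(X_j-Z_j)1_{\mathcal A_j}$ are martingale differences. By H\"older's inequality,
\[
E(|d_j|^2|\mathcal G_{j-1})\le E(|d_j|\,|\mathcal G_{j-1})^{2/3}E(|d_j|^4|\mathcal G_{j-1})^{1/3}=\tO(T^{-\delta/9}).
\]
For fixed $r\ge4$, the martingale Rosenthal inequality bounds the $L^r$ norm of $\sqrt b\sum d_j$, over any run of at most $n/b$ segments, by
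\[
\tO\big(\sqrt n\,T^{-\delta/18}+(n/b)^{1/r}\sqrt b\big)=\tO(\sqrt n\,T^{-\delta/18}).
\]
There are at most $T^2$ runs. Taking $r$ large, the maximum over all runs is $O_P(\sqrt n\,T^{-\delta/20})$.

Finally, use independent Brownian bridges to construct $\mathbb B_0$ with increments $\sqrt b\,Z_j$ over the segments. The incomplete segments at the two ends of $[y,y']$ contribute $\tO_P(\sqrt b)=\tO_P(\sqrt n\,T^{-\delta/2})$, by \eqref{azuma} and the Brownian modulus of continuity.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Llow}]
We may assume $r\le4$ in Assumption \ref{A5}. Let $I_j=\{t:|\tau_t-u_j|<h\}$.

\emph{Distance between conditional laws.} Given the past $z$, the density of $x_t$ at parameter $\vt$ is $f(e)/|\det H|$. Let $p_u$ denote this density at $\vt+u\Delta$, $0\le u\le1$. It is Lipschitz in $u$ for each $x$. By the theorems of Rademacher and Fubini, for almost all $(u,x)$,
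\[
\partial_up_u=p_u\,s(e)^\top G(z;\vt+u\Delta)\Delta.
\]
Integrate $\partial_u(p_u+\epsilon)^{1/l}$, let $\epsilon\downarrow0$, and use Minkowski's inequality. For $l\in\{2,r\}$ this gives
\[
\Big(\int|p_1^{1/l}-p_0^{1/l}|^l\Big)^{1/l}\le\frac1l\int_0^1\|s(\ve_1)^\top G(z;\vt+u\Delta)\Delta\|_l\,du.
\]
We have $|G|\le MW$, and $G$ is $MW^2$-Lipschitz in $\vt$. So the Hellinger distance $\mathsf d=\{\int(\sqrt{p_1}-\sqrt{p_0})^2\}^{1/2}$ and the $r$th power distance satisfy
\begin{equation}\label{hell}
\mathsf d\le\tfrac12|\cJ^{1/2}G(z;\vt)\Delta|+MW^2|\Delta|^2,\qquad\int|p_1^{1/r}-p_0^{1/r}|^r\le MW^r|\Delta|^r.
\end{equation}

\emph{One window.} Fix $j$ and $\omega_1,\ldots,\omega_{j-1}$. Let $P^0$ be the law of the data when $\omega_j=\cdots=\omega_N=0$. Let $\Lambda^\pm$ be the conditional likelihood ratio, over $I_j$, of $\omega_j=\pm1$ to $\omega_j=0$. We claim that, uniformly in these choices,
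\begin{equation}\label{claim}
P^0(\Lambda^\pm\ge h^\gamma)\to1.
\end{equation}
Write $\Lambda^\pm=\prod_{t\in I_j}(1+R_t)^2$. Let $\mathsf d_t$ be the Hellinger distance at time $t$, where $\Delta=\Delta_t=\pm a_Tv_jK((\tau_t-u_j)/h)$. Then
\[
E(-2R_t|z_{t-1})=\mathsf d_t^2,\qquad E(R_t^2|z_{t-1})\le\mathsf d_t^2.
\]
Choose $\delta\in(0,1/2)$ with $(1+\delta)^2\gamma<1$. By the second bound in \eqref{hell},
\[
P^0\Big(\max_{I_j}|R_t|>\delta\Big)=O(Tha_T^r)=o(1).
\]
Outside this event,
\[
-\log\Lambda^\pm\le\sum_{t\in I_j}\big\{-2R_t+(1+2\delta)R_t^21_{\{|R_t|\le\delta\}}\big\}.
\]
Each summand has conditional mean at most $2(1+\delta)\mathsf d_t^2$ and conditional variance at most $M\mathsf d_t^2$. Since $E\sum\mathsf d_t^2=O(\log T)$ and $Tha_T^4\to0$, \eqref{hell} gives
\[
-\log\Lambda^\pm\le\tfrac12(1+\delta)^2\sum_{t\in I_j}\Delta_t^\top(G^\top\cJ G)(z_{t-1};\theta^0(\tau_t))\Delta_t+O_P(\sqrt{\log T}).
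\]
To evaluate the sum, apply Lemma \ref{Lsum} and \eqref{abel} to $\exp(-|z|_*/n_0)\,G^\top\cJ G$ for fixed $n_0$. Then let $n_0\to\infty$, noting that the discarded part has mean at most $M\,EW^3/n_0$. Since $v_j^\top\cI(\theta^0(u_j))v_j=1$, the sum equals
\[
(1+o_P(1))\,a_T^2Th\wt v_0=(2\gamma^2+o_P(1))\log(1/h).
\]
This proves \eqref{claim}.

\emph{All windows.} We allow the estimator to see $z_0$, whose law does not depend on $\omega$. Given $z_0$, the likelihood is proportional to $\prod_j\lambda_j(\omega_j)$, where $\lambda_j(\omega_j)$ is the product of the conditional densities over $I_j$. The signs are therefore independent under the posterior, and
\[
\sup_{\wh\omega}\Pr(\wh\omega=\omega)=E\prod_j(1-\epsilon_j),\qquad\epsilon_j=\frac{\min\{\lambda_j(1),\lambda_j(-1)\}}{\lambda_j(1)+\lambda_j(-1)}.
\]
Let $\mathcal X_j$ be generated by the data before $I_j$. Then $\omega_j$ is independent of $\mathcal X_j$, and $\epsilon_j$ is determined by the data up to the end of $I_j$. Integrating over the observations in $I_j$,
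\[
\bar\epsilon_j:=E(\epsilon_j|\mathcal X_j)=\tfrac12\int\min\{\lambda_j(1),\lambda_j(-1)\}\ge\tfrac12h^\gamma\,\mathsf p_j,\qquad\mathsf p_j=P^0(\Lambda^+\wedge\Lambda^-\ge h^\gamma\,|\,\mathcal X_j).
\]
The variable $\mathsf p_j$ is a function of the past data alone, and the law of that past does not depend on $\omega_j,\ldots,\omega_N$. So \eqref{claim} gives $\min_jE\mathsf p_j\to1$. Hence $N^{-1}\sum_j\mathsf p_j\to_P1$. Since $Nh^\gamma\to\infty$, it follows that $\sum_j\bar\epsilon_j\to_P\infty$.

The product $\prod_j(1-\epsilon_j)/(1-\bar\epsilon_j)$ has mean one. For every $y>0$, therefore,
\[
E\prod_j(1-\epsilon_j)\le e^{-y}+\Pr\Big(\sum_j\bar\epsilon_j<y\Big).
\]
Let $T\to\infty$ and then $y\to\infty$.
\end{proof}

\end{document}
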